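\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ams}{\mathrm{AMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cR}{\mathcal{R}}

\title{Selection versus voting: optimal rates for maximizing AMS\\ over a class of classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate median significance (AMS) is usually optimized by learning a score and then tuning a threshold on a validation sample. Kot{\l}owski (2014) bounded the cost of the second stage by $O(n^{-1/2})$, where $n$ is the sample size. We determine how far this guarantee extends. For every class of VC dimension $d\ge4$, with no assumption on the distribution, the minimax regret in regularized squared AMS against the best member of the class is of order $n^{-1/2}+(d/n)^{2/3}$. This is smaller than the rate $\sqrt{d/n}$ of agnostic classification. Attaining it requires voting. In the worst case over classes, a learner which selects one classifier has regret of order $\sqrt{d/n}$, and the optimal regret of a learner which combines $k\ge2$ classifiers is of order
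$n^{-1/2}+(d/n)^{2/3}\big(1+\log^2(en/d)/k\big)^{1/3}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the problem of learning a classifier with high approximate median significance (AMS), the measure used in the Higgs Boson Machine Learning Challenge \citep{Adam14,Cowan11}. \citet{Kot14} analyzed a two-stage method for it. A score $f$ is learned by minimizing logistic loss, and a threshold is then chosen by maximizing AMS on a validation sample of size $n$. He bounded the regret in squared AMS by a multiple of the square root of the logistic regret of $f$, and sketched a proof that tuning the threshold adds $O(n^{-1/2})$.

In practice the validation sample has more to do. One has many scores, none of which need have small logistic regret, and one wants to do as well as the best cut on any of them. More generally, one competes with a class $H$ of VC dimension $d$. The argument of \citet{Kot14}, applied to $H$, gives regret $O(\sqrt{d/n})$ for the empirical maximizer. For classification accuracy no learner can improve on this rate.

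We show that for AMS the optimal rate is
\[
\frac1{\sqrt n}+\Big(\frac dn\Big)^{2/3}.
\]
Equivalently, regret $\varepsilon$ takes $\Theta(\varepsilon^{-2}+d\,\varepsilon^{-3/2})$ observations instead of $\Theta(d\,\varepsilon^{-2})$. We assume no margin condition, and $H$ need not contain or approximate the optimal classifier. In particular, the $O(n^{-1/2})$ cost of tuning one threshold cannot be reduced, but at the same cost one can compete with all cuts on $\exp(\Theta(n^{1/4}))$ scores, and no more.

The reason is as follows. Suppose that two good classifiers have the same signal and background rates, but disagree on a set of probability $m$. The rates of their union and their intersection average to the original rates. The level curves of AMS are curved, so one of these two new classifiers gains an amount of order $m^2$. The statistical error in comparing classifiers at distance $m$ is about $\sqrt{md/n}$. The gain pays for the error unless $m\lesssim(d/n)^{1/3}$, and then the error is about $(d/n)^{2/3}$.

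A learner which returns a member of $H$ cannot collect this gain. We find the optimal rate for every number $k$ of classifiers that the learner may combine. Two classifiers give the exponent $2/3$ with an extra logarithmic factor. To remove that factor, order $\log^2(en/d)$ classifiers are sufficient and, for some classes, necessary.

\paragraph{Related work.}
\citet{KD17} extended the two-stage analysis to linear-fractional metrics, and \citet{Mao25} gave guarantees for such metrics relative to a hypothesis class. Fast rates for non-decomposable objectives have been proved under margin conditions \citep{Lexa12,Yan18,Chzhen20,Singh22,DV26}. In classification, the exponent $2/3$ also arises under such a condition \citep{Tsy04,MN06}. We know of no earlier distribution-free bound for AMS over a VC class that improves on $\sqrt{d/n}$.

The work closest in spirit is that of \citet{BZ21}. They obtain fast agnostic rates by abstaining, at a discount, where two nearly optimal classifiers disagree. Our learner outputs an ordinary classifier and receives no discount, since the metric itself supplies the gain. Both results draw on the theory of aggregation for strongly convex losses, where mixing beats selection \citep{Aud07}. Our objective rewards a fraction of the gain from diversity, an idea taken from $Q$-aggregation \citep{LR14}; see also \citet{KV95}. Replacing a family of sets by the level sets of its vote is the uncrossing operation for submodular functions \citep{Lov83}. Voting also removes a logarithm in realizable classification, but there three voters suffice \citep{AHLZ24,RZ26}.

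\paragraph{Outline.}
Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:vote} and~\ref{sec:upper} prove the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:general} treats unregularized AMS and the Matthews correlation coefficient.

\section{Problem Setting}
\label{sec:setting}

\paragraph{Classifiers.}
Observations $(x,y)\in X\times\{-1,1\}$ are i.i.d. We write $\mu$ for the law of $x$ and $\eta(x)=\Pr(y=1\mid x)$, and we make the usual measurability assumptions. A classifier is identified with the set $h\subseteq X$ on which it predicts signal. Put
\[
s(h)=\Pr(x\in h,\,y=1),\qquad b(h)=\Pr(x\in h,\,y=-1),\qquad p(h)=s(h)+b(h)=\mu(h).
\]
A score $f\colon X\to\mathbb R$ and a threshold $\theta$ define the \emph{cut} $h_{f,\theta}=\{x:f(x)\ge\theta\}$. Hats denote empirical counterparts.

\paragraph{AMS and regret.}
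As in the challenge, AMS contains a regularization term, which we denote by $\beta\in(0,1]$:
\[
\ams(s,b)=\sqrt{2\Big((s+b+\beta)\log\Big(1+\frac{s}{b+\beta}\Big)-s\Big)},\qquad \ams(h)=\ams(s(h),b(h)).
\]
The regret of a classifier $g$ relative to a class $H$ is
\[
R_H(g)=\sup_{h\in H}\ams^2(h)-\ams^2(g).
\]
It can be negative. We keep $\beta$ fixed.\footnote{\citet{Kot14} sets $\beta=0$. Some assumption on the distribution is then unavoidable. Take three points of mass $1/3$, with $\eta=1-\zeta$ at one of the first two and $\eta=0$ elsewhere. As $\zeta\to0$, the AMS of that point tends to infinity, while that of every other set stays bounded. With probability $3^{-n}$ the sample contains only the third point, so every learner has unbounded expected regret against the two singletons. Section~\ref{sec:general} covers $\beta=0$ when $\eta$ is bounded away from one.}
The letter $C$ denotes positive constants which depend only on $\beta$ and may change from line to line. The symbols $\gtrsim$ and $\asymp$ hide such constants. We do not optimize the dependence on $\beta$.

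The function $\ams^2(s,b)$ is convex, increasing in $s$ and decreasing in $b$. Taylor's formula gives
\[
\ams(s,b)=s\Big(2\int_0^1\frac{1-t}{b+\beta+ts}\,dt\Big)^{1/2}.
\]
Hence AMS is smooth and bounded on the triangle $s,b\ge0$, $s+b\le1$. Let $\Lambda$ be its Lipschitz constant there, in the $\ell_1$ norm.

\paragraph{Minimax regret.}
A learner maps a sample of size $n$, and possibly random bits, to a classifier $\hat g$. It \emph{combines $k$ classifiers} if $\hat g$ is always a Boolean function of at most $k$ members of $H$. The function and the members may depend on the data. Let $\cR_k(n,H)$ be the infimum, over such learners, of the supremum of $\E R_H(\hat g)$ over all distributions. The value $k=\infty$ means that the output is unrestricted. Let $\cR_k(n,d)$ be the supremum of $\cR_k(n,H)$ over all classes of VC dimension at most $d$.

\paragraph{Votes and diversity.}
The \emph{vote} of a tuple $\bh=(h_1,\dots,h_l)$ is the score $f(x)=\sum_i\one[x\in h_i]$. Its cuts are $g_j=h_{f,j}$ for $j=1,\dots,l$. Define
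\[
\psi_{\bh}(x,x')=\frac1l\Big(\min\{f(x),f(x')\}-\sum_i\one[x,x'\in h_i]\Big).
\]
This is the smaller of two numbers: the fraction of voters which accept $x$ but not $x'$, and the fraction which accept $x'$ but not $x$. So $0\le\psi_\bh\le1/2$. The \emph{diversity} of $\bh$ is the mean of $\psi_\bh$ over independent $x,x'\sim\mu$:
\begin{equation}
\label{eq:D}
D(\bh)=\E\,\psi_\bh(x,x')=\frac1l\sum_jp(g_j)^2-\frac1l\sum_ip(h_i)^2 .
\end{equation}
For a pair, $D(h,h')=\mu(h\setminus h')\,\mu(h'\setminus h)$. In general $D(\bh)=0$ exactly when the $h_i$ are nested up to null sets.

\section{Main Result}
\label{sec:main}

The upper bounds rest on the fact that a diverse vote, suitably thresholded, is strictly better than its weakest voter.

\begin{lemma}
\label{lem:vote}
Let $\kappa=\beta/68$. For every distribution and every tuple $\bh$ with cuts $g_1,\dots,g_l$,
\begin{equation}
\label{eq:vote}
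\max_j\ams(g_j)\ \ge\ \big(1+\kappa D(\bh)\big)\min_i\ams(h_i).
\end{equation}
\end{lemma}

This suggests the following procedure, which uses three independent samples of size $n$.
\begin{enumerate}
\item For each labeling of the inputs of the first sample that $H$ realizes, keep one member of $H$ which realizes it. Call the resulting finite class $G$.
\item On the second sample, find a tuple $\hat\bh$ of at most $k$ members of $G$ which maximizes
\begin{equation}
\label{eq:objective}
\big(1+\lambda\widehat D(\bh)\big)\min_i\widehat{\ams}(h_i),\qquad \lambda=\kappa/6 .
\end{equation}
Here $\widehat D(\bh)$ is the average of $\psi_\bh$ over $\lfloor n/2\rfloor$ disjoint pairs of inputs. Let $f$ be the vote of $\hat\bh$.
\item On the third sample, choose $\hat\theta$ to maximize the empirical AMS of $h_{f,\theta}$. Output $h_{f,\hat\theta}$.
\end{enumerate}
Step~1 is a standard discretization \citep[see][]{HKLM22}. Step~3 is the second stage of the method analyzed by \citet{Kot14}.

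\begin{lemma}
\label{lem:upper}
Let $H$ have VC dimension at most $d$, where $2\le d\le n$. Let $L=\log(en/d)$ and $2\le k\le2L^2$. For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_H(h_{f,\hat\theta})\le C\left(\alpha^{2/3}+\sqrt{\frac{\log(2/\delta)}n}\right),\qquad\text{where}\quad\alpha=\frac dn\Big(1+\frac L{\sqrt k}\Big).
\]
\end{lemma}

The two lemmas are proved in Sections~\ref{sec:vote} and~\ref{sec:upper}. Our main result is that the procedure is optimal for every $k\ge2$, and that selecting one classifier is not enough.

\begin{theorem}
\label{thm:main}
Let $4\le d\le n$ and $L=\log(en/d)$.
\begin{enumerate}
\item[(i)] Every class $H$ of VC dimension $d$ satisfies
$\ \displaystyle \cR_\infty(n,H)\asymp\frac1{\sqrt n}+\Big(\frac dn\Big)^{2/3}$.
\item[(ii)] $\displaystyle\cR_1(n,d)\asymp\sqrt{d/n}$.
\item[(iii)] Uniformly over $k\ge2$,
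$\ \displaystyle\cR_k(n,d)\asymp\frac1{\sqrt n}+\Big(\frac dn\Big)^{2/3}\Big(1+\frac{L^2}k\Big)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are proved in Section~\ref{sec:lower}. The upper bound in (ii) holds for the empirical maximizer, by uniform convergence and the Lipschitz property. The upper bounds in (i) and (iii) are trivial if $\lfloor n/3\rfloor<d$, because the regret is bounded. Otherwise apply Lemma~\ref{lem:upper} to three samples of size $\lfloor n/3\rfloor$, lowering $k$ to the largest value allowed there if necessary. The procedure does not depend on $\delta$, so the tail bound can be integrated.
\end{proof}

When $H$ consists of the cuts on finitely many scores, the logarithm in (iii) disappears already for $k=2$.

\begin{corollary}
\label{cor:scores}
Let $H$ consist of all cuts on $M$ given scores, where $2\le M\le2^n$. The procedure with $k=2$, which returns the union or the intersection of two cuts, has expected regret at most
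\[
C\left(\frac1{\sqrt n}+\Big(\frac{\log M}n\Big)^{2/3}\right).
\]
In the worst case over scores and distributions, no learner does better by more than a constant factor, and every learner which selects one score and one threshold has expected regret $\gtrsim\sqrt{(\log M)/n}$.
\end{corollary}

In this case $|G|\le M(n+1)$, so the procedure runs in time polynomial in $M$ and $n$. For general classes we make no claim of computational efficiency.

\section{Proof of Lemma \ref{lem:vote}}
\label{sec:vote}

We first show that the level curves of AMS are strongly concave, and then compare the cuts with the voters. Let $z=\min_i\ams(h_i)$ and $D=D(\bh)$. We may assume $z>0$. We may also assume $D>0$, since otherwise the $g_j$ are the $h_i$ in some order, up to null sets.

Write $v(h)=p(h)+\beta\le2$. Let $\bar u\in(0,1)$ be such that
\begin{equation}
\label{eq:ubar}
s(h)\le\bar u\,v(h)\quad\text{for every classifier }h.
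\end{equation}
We prove \eqref{eq:vote} with $\kappa=(1-\bar u)/34$. This suffices, because we can take $\bar u=1/(1+\beta)$.

\paragraph{Curvature of a level curve.}
We have $\ams^2=2v\,\phi(s/v)$, where $\phi(u)=-\log(1-u)-u$. Note that $\phi'=u/(1-u)$ and $\phi''=(1-u)^{-2}\ge1$. Integrating gives
\begin{equation}
\label{eq:phi}
u^2\le2\phi(u)\le\phi'(u)^2 .
\end{equation}
For $v>0$ let $u=u(v)$ solve $2v\phi(u)=z^2$, and put $\sigma(v)=v\,u(v)$. Then $\ams(h)\ge z$ if and only if $s(h)\ge\sigma(v(h))$. Implicit differentiation gives $u'=-\phi/(v\phi')$, and therefore
\[
\sigma'=u-\frac{\phi}{\phi'},\qquad
-\sigma''=\frac{\phi^2\phi''}{v\,\phi'^3}=\frac{\phi^2(1-u)}{v\,u^3}\ge\frac{z(1-u)}{4v^{3/2}} .
\]
The last step uses $u^3\le(2\phi)^{3/2}$ and $\phi=z^2/(2v)$.

The function $u$ decreases from $1$ to $0$. Define $v_0$ by $u(v_0)=\bar u$. By \eqref{eq:ubar} we have $z^2\le2v(h_i)\phi(\bar u)$, so $v_0\le v(h_i)\le2$ for all $i$. With $a=z(1-\bar u)/24$ we get $\sigma''\le-2a$ on $[v_0,2]$.

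Now redefine $\sigma$ on $[0,v_0]$ as the parabola $\bar uv_0+\sigma'(v_0)(v-v_0)-a(v-v_0)^2$. Then $\sigma(v)+av^2$ is concave on $[0,2]$. Moreover, for $v\le v_0$,
\begin{equation}
\label{eq:left}
\sigma(v)-\bar uv=(v_0-v)\Big(\frac{\phi(\bar u)}{\phi'(\bar u)}-a(v_0-v)\Big)\ge0 .
\end{equation}
Indeed, $z\le2\sqrt{\phi(\bar u)}$ gives $av_0\le(1-\bar u)\sqrt{\phi(\bar u)}/6$, while \eqref{eq:phi} gives $\phi(\bar u)/\phi'(\bar u)\ge(1-\bar u)\sqrt{\phi(\bar u)/2}$.

\paragraph{Comparing cuts with voters.}
Since $\sum_j\one_{g_j}=\sum_i\one_{h_i}$, the cuts and the voters have the same total of $s$ and the same total of $p$. Any $t$ voters have total mass at most $\E\min\{f,t\}=\sum_{j\le t}p(g_j)$. So the vector $(v(g_j))_j$ majorizes $(v(h_i))_i$. Apply Karamata's inequality to the concave function $\sigma(v)+av^2$, and use \eqref{eq:D}:
\[
\sum_j\sigma(v(g_j))+a\,l\,D\le\sum_i\sigma(v(h_i))\le\sum_is(h_i)=\sum_js(g_j).
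\]
Hence some cut $g_j$ satisfies $s(g_j)\ge\sigma(v(g_j))+aD$.

\paragraph{Finishing the proof.}
As $aD>0$, inequalities \eqref{eq:ubar} and \eqref{eq:left} force $v(g_j)>v_0$. In that range $\sigma$ is the true level curve. At fixed $v$, the derivative of AMS in $s$ is $\phi'/\sqrt{2v\phi}$, which is at least $1/\sqrt2$ by \eqref{eq:phi}. Thus
\[
\ams(g_j)\ge z+\frac{aD}{\sqrt2}\ge z\Big(1+\frac{1-\bar u}{34}D\Big).\tag*{$\square$}
\]

\section{Proof of Lemma \ref{lem:upper}}
\label{sec:upper}

The proof has three steps. First, a class with no diverse tuple has small covering numbers. Second, such a class has small estimation error. Third, whenever the estimation error is large, the tuple chosen by \eqref{eq:objective} is diverse enough to pay for it.

For a class $V$ and a sample of size $n$, let
\[
\xi(V)=\sup_{h\in V}\big(|\hat s(h)-s(h)|+|\hat b(h)-b(h)|\big).
\]
For finite $V$, let $\omega(V)$ be the largest diversity of a tuple of at most $k$ members of $V$, with repetitions allowed. Distances between classifiers are measured by $\mu(h\triangle h')$, and covers of a class consist of its own members. We use the following standard facts, in which the class has VC dimension at most $d\le n$ and the constants are absolute.
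\begin{enumerate}
\item[(F1)] The class realizes at most $(en/d)^d$ labelings of $n$ points. Fix a member $h^\circ$. With probability at least $1-\delta$, every member that agrees with $h^\circ$ on $n$ random inputs is within distance $C(dL+\log(2/\delta))/n$ of it \citep{BEHW89}.
\item[(F2)] For every probability measure and $\rho\in(0,1]$, the class has a $\rho$-cover of size at most $(C/\rho)^d$ \citep{Hau95}.
\item[(F3)] $\E\xi\le C\sqrt{d/n}$, and $\xi\le\E\xi+C\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$ \citep{BLM13}.
\item[(F4)] Take $N$ functions with values in $[-1,1]$ and second moments at most $\rho$. The expected largest deviation of their sample means from their means is at most $C\sqrt{\rho\log(2N)/n}+C\log(2N)/n$. This follows from Bernstein's inequality \citep{BLM13}.
\end{enumerate}
We also use that $(d/n)L^3\le C(d/n)^{2/3}$.

\paragraph{Bounding covering numbers by diversity.}

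\begin{lemma}
\label{lem:cover}
Let $V$ be a nonempty finite class of VC dimension at most $d$ with $\omega(V)\le r^2$, where $0<r\le1$. For $9r/\sqrt k\le\rho\le1$, the size $N(\rho)$ of a smallest $\rho$-cover of $V$ satisfies
\begin{equation}
\label{eq:cover}
\log N(\rho)\le\log\frac6\rho+\one[\rho<3r]\;2d\log\frac{Cr}\rho .
\end{equation}
\end{lemma}

\begin{proof}
For $h,h'\in V$, the bound $D(h,h')\le r^2$ shows that one of $h\setminus h'$ and $h'\setminus h$ has mass at most $r$. Hence
\[
\mu(h\triangle h')\le|p(h)-p(h')|+2r .
\]
If $\rho\ge3r$, group the members of $V$ by the value of $p$, using intervals of length $\rho/3$. One member from each group gives a cover, so $N(\rho)\le4/\rho$.

Let now $\rho<3r$ and $l=\lceil81r^2/\rho^2\rceil$, so that $2\le l\le k$. Group the members of $V$ by the value of $p$, using at most $2/r$ intervals of length $r$. Fix a group $W$. Choose any $h_1\in W$ and put $U_1=\emptyset$. For $i<l$, choose $h_{i+1}\in W$ to maximize $\mu((h_{i+1}\triangle h_1)\setminus U_i)$, and put $U_{i+1}=U_i\cup(h_{i+1}\triangle h_1)$. Then $U=U_l$ is the set on which $h_1,\dots,h_l$ are not unanimous. In terms of the cuts of their vote, $U=g_1\setminus g_l$.

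The $l$ numbers $p(g_j)$ have range $\mu(U)$, so their variance is at least $\mu(U)^2/(2l)$. By \eqref{eq:D}, this variance equals $D(h_1,\dots,h_l)$ plus the variance of the $p(h_i)$. It is therefore at most $r^2+r^2/4$, and so
\[
\mu(U)\le2r\sqrt l .
\]
For any $h\in W$, each of the $l-1$ greedy steps added mass at least $\mu((h\triangle h_1)\setminus U)$. This quantity is thus at most $\mu(U)/(l-1)\le4r/\sqrt l$. Hence any two members of $W$ disagree outside $U$ on mass at most $8r/\sqrt l$.

If $\mu(U)>0$, apply (F2) to $W$, with the measure $\mu(\cdot\mid U)$ and radius $1/(2l)$. We obtain at most $(Cl)^d$ members which approximate all of $W$ inside $U$ up to mass $r/\sqrt l$. If $\mu(U)=0$, one member does so. These members cover $W$ at radius $9r/\sqrt l\le\rho$. So $N(\rho)\le(2/r)(Cl)^d\le(6/\rho)(Cr/\rho)^{2d}$.
\end{proof}

\paragraph{Bounding estimation error by diversity.}

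\begin{lemma}
\label{lem:dev}
Let $d,k,L,\alpha$ be as in Lemma~\ref{lem:upper}. Let $V$ be a nonempty class of VC dimension at most $d$, with $\log|V|\le dL$ and $\omega(V)\le r^2$. Then
\[
\E\xi(V)\le C\big(n^{-1/2}+\alpha^{2/3}+\sqrt{\alpha r}\big).
\]
\end{lemma}

\begin{proof}
We may assume $r\le1$, since $\omega\le1/2$. We may also assume $r\ge(d/n)^{1/3}$, since raising $r$ to this value adds at most $C\alpha^{2/3}$ to the bound. Let $I$ be the largest nonnegative integer with $2^{-I}\ge9r/\sqrt k$, or $I=0$ if there is none. Then $2^{-I}\le18r/\sqrt k$ and $I\le CL$.

For $0\le i\le I$, let $h^{(i)}$ be a nearest point to $h$ in a smallest $2^{-i}$-cover of $V$, and let $h^{(I+1)}=h$. The classifier $h^{(0)}$ is the same for all $h$. The distance between $h^{(i)}$ and $h^{(i-1)}$ is at most $3\cdot2^{-i}$. The number of such pairs is at most $|V|$, and for $i\le I$ it is also at most $N(2^{-i})^2$. Apply (F4) at each level to the functions $(\one_{h^{(i)}}(x)-\one_{h^{(i-1)}}(x))\one[y=\pm1]$, and sum:
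\[
\E\xi(V)\le\frac C{\sqrt n}\Big(1+\sum_{i=1}^I\sqrt{2^{-i}\log\big(2N(2^{-i})\big)}+\sqrt{2^{-I}dL}\Big)+\frac{C(I+1)dL}n .
\]
By \eqref{eq:cover}, the sum over $i$ is at most $C(1+\sqrt{rd})$. Next, $2^{-I}dL\le18\,rdL/\sqrt k$. The last term is at most $CdL^2/n\le C\alpha^{2/3}$.
\end{proof}

\paragraph{A good event.}
We may assume $\log(2/\delta)\le n$, since the regret is bounded. Put
\[
\varepsilon=\alpha^{2/3}+\sqrt{\frac{\log(2/\delta)}n},\qquad\gamma=\frac{kdL+\log(2/\delta)}n\le C\varepsilon .
\]
Let $z^*=\max_{h\in G}\ams(h)$, and let $V_z=\{h\in G:\ams(h)\ge z\}$ for $z\le z^*$. From now on $\xi$ refers to the second sample. Each of the following events has probability at least $1-\delta/5$.
\begin{enumerate}
\item[(E1)] $z^*\ge\sup_{h\in H}\ams(h)-C\gamma$.
\item[(E2)] $D(\bh)/2-C\gamma\le\widehat D(\bh)\le2D(\bh)+C\gamma$ for all tuples of at most $k$ members of $G$.
\item[(E3)] $\xi(G)\le C\sqrt\gamma$.
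\item[(E4)] $\ams(h_{f,\hat\theta})\ge\max_\theta\ams(h_{f,\theta})-C\varepsilon$.
\item[(E5)] $\xi(V_z)\le C\big(\varepsilon+\sqrt\alpha\;\omega(V_z)^{1/4}\big)$ for all $z\le z^*$.
\end{enumerate}
For (E1), apply (F1) to a member of $H$ whose AMS is within $1/n$ of the supremum. For the other events, condition on the first sample, so that $G$ is fixed and $\log|G|\le dL$. Event (E2) follows from Bernstein's inequality and a union bound over at most $k|G|^k$ tuples, because $\psi_\bh$ has variance at most $D(\bh)$. Event (E3) follows from Hoeffding's inequality and a union bound. For (E4), condition also on the second sample and apply (F3) to the cuts on $f$, which have VC dimension at most one.

For (E5), let $r_i=4^i/(n\alpha)$ for $i\ge0$. Let $W_i$ be the largest of the nested classes $V_z$ with $\omega(V_z)\le r_i^2$, if there is one. Apply Lemma~\ref{lem:dev} and the concentration bound in (F3) to $W_i$, with failure probability $2^{-i}\delta/10$. Since $\sqrt{i/n}\le2^i/\sqrt n=\sqrt{\alpha r_i}$, we get $\xi(W_i)\le C(\varepsilon+\sqrt{\alpha r_i})$ for all $i$ simultaneously. Given $z$, take the least $i$ with $\omega(V_z)\le r_i^2$. Then $V_z\subseteq W_i$. If $i=0$, then $\sqrt{\alpha r_i}=n^{-1/2}$, and otherwise $r_i\le4\sqrt{\omega(V_z)}$. This proves (E5).

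\paragraph{Finishing the proof.}
Assume (E1)--(E5). By (E1) it suffices to show that $(z^*)^2-\ams^2(h_{f,\hat\theta})\le C\varepsilon$. If $z^*\le6\Lambda\xi(G)$, this follows from (E3). So assume $z^*>6\Lambda\xi(G)$.

Let $z$ be the smallest true AMS of a member of $\hat\bh$. Put $\omega=\omega(V_z)$ and $\Delta=\Lambda\xi(V_z)<z^*/6$. On $V_z$, empirical and true AMS differ by at most $\Delta$. Since $1+\lambda\widehat D\le3/2$ for every tuple, the value of \eqref{eq:objective} at $\hat\bh$ is at most $z+\lambda z\widehat D(\hat\bh)+\frac32\Delta$.

We compare $\hat\bh$ with two other tuples. The first consists of the best member of $G$ alone, and has value at least $z^*-\Delta$. Hence
\begin{equation}
\label{eq:c1}
z^*\le z+\lambda z\widehat D(\hat\bh)+3\Delta .
\end{equation}
In particular $z\ge z^*/3$. The second is a tuple $\bh'$ from $V_z$ with $D(\bh')=\omega$. Its value is at least $z+\lambda z\widehat D(\bh')-\frac32\Delta$. Hence $\lambda z\widehat D(\bh')\le\lambda z\widehat D(\hat\bh)+3\Delta$, and by (E2),
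\begin{equation}
\label{eq:c2}
\lambda z\omega\le2\lambda z\widehat D(\hat\bh)+6\Delta+C\gamma .
\end{equation}
Add \eqref{eq:c1} and \eqref{eq:c2}. Then use (E2), the identity $6\lambda=\kappa$, and Lemma~\ref{lem:vote}:
\[
z^*+\lambda z\omega\le z\big(1+\kappa D(\hat\bh)\big)+9\Delta+C\gamma\le\max_\theta\ams(h_{f,\theta})+9\Delta+C\gamma .
\]
By (E4), (E5) and the inequality $a\omega^{1/4}-a'\omega\le a^{4/3}(a')^{-1/3}$ for $a,a'>0$,
\[
z^*-\ams(h_{f,\hat\theta})\le C\varepsilon+C\sqrt\alpha\,\omega^{1/4}-\frac{\lambda z^*}3\,\omega\le C\varepsilon+C\alpha^{2/3}(z^*)^{-1/3}.
\]
Finally, $(z^*)^2-\ams^2(h_{f,\hat\theta})\le2z^*\big(z^*-\ams(h_{f,\hat\theta})\big)\le C\varepsilon$, because $z^*$ is bounded. \hfill$\square$

\paragraph{The upper bound in Corollary~\ref{cor:scores}.}
The cuts on $M$ scores realize at most $M(j+1)$ labelings of $j$ points, so their VC dimension is at most $d=\lceil2\log_2M\rceil+2$. If $d$ exceeds the sample size, the claim is trivial. Otherwise, note that cuts on one score are nested, so every subclass has $N(\rho)\le2M/\rho$. This gives \eqref{eq:cover} for all $\rho<3r$. For $\rho\ge3r$, the proof of \eqref{eq:cover} used only pairs. Thus \eqref{eq:cover} holds at every radius when $\omega$ is defined with $k=2$. We may then run the chaining in Lemma~\ref{lem:dev} as if $k$ were $\lfloor2L^2\rfloor$, which proves that lemma with $\alpha=2d/n$. The rest of the proof is unchanged. \hfill$\square$

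\section{Proof of the Lower Bounds}
\label{sec:lower}

We use the testing arguments of Le Cam, Assouad and Fano \citep[see][]{Tsy09}. Since the regret can be negative, we must also limit what the learner gains from curvature. Write $A=\ams^2$. The derivative of $A$ in $s$ at fixed $s+b$ is
\begin{equation}
\label{eq:ds}
\partial_sA-\partial_bA=\frac{2s}{b+\beta}\ge s .
\end{equation}
Below, $c_0\in(0,1]$ is a sufficiently small constant.

\paragraph{The cost of one threshold.}
Suppose that $H$ realizes the subsets $\{x_1\}$ and $\{x_1,x_2\}$ of a pair of points. Give each point mass $1/2$, with $\eta(x_1)=1/2$ and $\eta(x_2)=\zeta\in[0,1/2]$. The sets $\emptyset$ and $\{x_2\}$ are no better than $\{x_1\}$, so we may assume that the learner outputs $\{x_1\}$ or $\{x_1,x_2\}$. The difference between their values is
\[
F(\zeta)=A\big(\tfrac14+\tfrac\zeta2,\tfrac34-\tfrac\zeta2\big)-A\big(\tfrac14,\tfrac14\big).
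\]
We have $F(0)<0$ by monotonicity, $F(1/2)>0$ by convexity and $A(0,0)=0$, and $F'\ge1/8$ by \eqref{eq:ds}. Let $\zeta_0\in(0,1/2)$ be the root of $F$, and take $\zeta=\zeta_0\pm c_0/\sqrt n$ with a random sign. The two laws of the sample have Kullback--Leibler divergence at most $Cc_0^2$. By Pinsker's inequality, their total variation distance is at most $1/4$. The learner therefore picks the worse set with probability at least $3/8$, and its expected regret is $\gtrsim n^{-1/2}$.

\paragraph{A family of examples.}
The other bounds use one construction, with parameters $d',q,m,t$. The space consists of two points $x_+,x_-$ and $d'$ blocks of $q\ge2$ points $(i,j)$. For $\tau\in\{1,\dots,q\}^{d'}$, let
\[
h_\tau=\{x_+\}\cup\{(i,\tau_i):1\le i\le d'\}.
\]
These sets form a class $H_q$ of VC dimension $d'$.

Let $A_0=A(\frac18,\frac18)$. Following the cost-sensitive linearization of \citet{Kot14}, write the gradient of $A$ at this point as $K(1-c,-c)$. Here $c\in(0,1)$, and $K\ge1/8$ by \eqref{eq:ds}. Each block point has mass $w=m/d'$, the point $x_+$ has mass $1/4$, and $x_-$ has the remaining mass $3/4-qm$. The distribution indexed by $\tau$ has
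\[
\eta(x_+)=\tfrac12,\qquad\eta(x_-)=0,\qquad\eta(i,\tau_i)=c+t,\qquad\eta(i,j)=c-t\quad(j\ne\tau_i),
\]
where $t\le\min\{c,1-c\}/2$. We draw $\tau$ uniformly at random. Switching $\eta$ between $c-t$ and $c+t$ on at most two block points changes the law of the sample by Kullback--Leibler divergence at most
\begin{equation}
\label{eq:kl}
Cnmt^2/d' .
\end{equation}
Adding a block point to $\{x_+\}$ changes the linearization of $A$ by $Kw(\eta-c)$. By convexity,
\begin{equation}
\label{eq:best}
A(h_\tau)\ge A_0+Ktm .
\end{equation}

Call a classifier \emph{regular} if it contains $x_+$ but not $x_-$. As $qm\to0$, the values of the other classifiers tend uniformly to $0$ or to $A(\frac18,\frac78)<A_0$. Fix a constant $Q\in(0,1/4]$ such that $qm\le Q$ makes all these values at most $A_0$. All our choices of parameters satisfy $qm\le Q$. So replacing an irregular output by $\{x_+\}$ can only help the learner.

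Let a regular $g$ contain $J_+$ block points with $\eta=c+t$ and $J_-$ with $\eta=c-t$. Taylor's formula gives a constant $B>0$ with
\[
A(g)\le A_0+Ktw(J_+-J_-)+Bw^2(J_++J_-)^2 .
\]
Together with \eqref{eq:best}, this shows that whenever $w(J_++J_-)\le Kt/(8B)$,
\begin{equation}
\label{eq:gap}
A(h_\tau)-A(g)\ge Ktw\Big(d'-(J_+-J_-)-\frac{J_++J_-}8\Big).
\end{equation}

\paragraph{Unrestricted learners.}
Let $q=2$ and $d'=\lfloor(d-2)/2\rfloor\ge d/5$. Any class of VC dimension $d$ realizes $H_2$ on a shattered set of $2d'+2$ points. Take
\[
t=c_0(d'/n)^{1/3},\qquad m=Kt/(16B).
\]
Then \eqref{eq:gap} applies to every regular output. By \eqref{eq:kl}, two values of $\tau$ that differ in one block give sample laws within total variation distance $1/4$.

Fix $\tau$ outside block $i$, and let $Y=\one[(i,1)\in\hat g]-\one[(i,2)\in\hat g]$. The expected contribution of block $i$ to $J_+-J_-$ is $\frac12(\E_{\tau_i=1}Y-\E_{\tau_i=2}Y)\le\frac14$. Also $J_++J_-\le2d'$. By \eqref{eq:gap}, the expected regret is at least $Ktm/2\gtrsim(d/n)^{2/3}$. With the bound for one threshold, this proves the lower bound in (i).

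\paragraph{Learners which select one classifier.}
Let $H=H_2$, $d'=d$, $m=Q/2$ and $t=c_0\sqrt{d/n}$. A regular Boolean function of one member of $H_2$ is that member itself, say $h_{\hat\tau}$. Let $J$ be the Hamming distance between $\hat\tau$ and $\tau$. Then $p(h_{\hat\tau})=p(h_\tau)$ and $s(h_{\hat\tau})=s(h_\tau)-2twJ\ge1/8$. By \eqref{eq:ds}, the regret is at least $twJ/4$.

If the output is irregular, define $\hat\tau$ arbitrarily. By \eqref{eq:best}, the regret is then at least $Ktm\ge twJ/8$. By \eqref{eq:kl}, each coordinate of $\hat\tau$ is wrong with probability at least $3/8$. So the expected regret is at least $3tm/64\gtrsim\sqrt{d/n}$. This proves the lower bound in (ii).

\paragraph{Learners which combine $k$ classifiers.}
It remains to prove that $\cR_k(n,d)\gtrsim(dL/n)^{2/3}k^{-1/3}$. This follows from (i) if $k>L^2$ or if $n/d$ is bounded by a constant. So let $k\le L^2$, and let $n/d$ exceed a sufficiently large constant. As in \citet{MN06}, the logarithm comes from hiding a few good points among many. Take $H=H_q$ and $d'=d$, with
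\[
t=c_0\Big(\frac{kdL}n\Big)^{1/3},\qquad m=\frac{Kt}{8Bk},\qquad q=\lfloor Q/m\rfloor .
\]
Then $t\le L(d/n)^{1/3}$ is small and $q/k\gtrsim1/t$. For $n/d$ large enough, the parameters are admissible, $\log(q/k)\ge L/4$, and $L\ge16\log2$.

A block point that lies in none of the $k$ chosen classifiers receives the same prediction as $x_-$. Hence a regular output contains at most $k$ points of each block, and so does the replacement $\{x_+\}$. Thus $w(J_++J_-)\le km=Kt/(8B)$. By \eqref{eq:gap}, the regret is at least $Ktw(d-\frac98J_+)$.

Fix $\tau$ outside block $i$, and let $P$ be the probability that $(i,\tau_i)\in\hat g$. Consider a second experiment in which $\tau_i$ is still uniform, but $\eta=c-t$ on the whole of block $i$. There $\hat g$ is independent of $\tau_i$, so the same event has probability at most $k/q$. The data processing inequality and \eqref{eq:kl} give
\[
P\log\frac qk-\log2\le\frac{Cnmt^2}d\le Cc_0^3L\le\frac L{16}.
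\]
Hence $P\le1/2$ and $\E J_+\le d/2$. The expected regret is at least
\[
\tfrac7{16}Ktm\ \gtrsim\ \frac{t^2}k\ \gtrsim\ \Big(\frac{dL}n\Big)^{2/3}k^{-1/3}.
\]
Since also $\cR_k\ge\cR_\infty$, this completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\paragraph{The lower bounds in Corollary~\ref{cor:scores}.}
The bound $n^{-1/2}$ needs only one score with $f(x_1)>f(x_2)$. For the other two bounds, take $d'=\lfloor\log_2M\rfloor$ and let the scores be the indicators of the members of $H_2$, repeated if necessary. Their cuts are these members together with $\emptyset$ and $X$, which are irregular. The arguments for unrestricted learners and for selection then apply with this value of $d'$. \hfill$\square$

\section{Generalization beyond regularized AMS}
\label{sec:general}

Section~\ref{sec:upper} used two properties of AMS: it is a nonnegative Lipschitz function of $(s,b)$, and it satisfies \eqref{eq:vote} with some $\kappa\in(0,1]$. For any metric $\Psi$ with these properties, the procedure run with $\Psi$ therefore satisfies Lemma~\ref{lem:upper} for the regret in $\Psi^2$. The metric may also depend on $\pi=\Pr(y=1)$ in a Lipschitz way. One then adds $|\hat\pi-\pi|$ to $\xi$, and events (E3)--(E5) keep their form by Hoeffding's inequality. Dividing the bound by $\sup_{h\in H}\Psi(h)$ gives a bound on the regret in $\Psi$ itself.

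\paragraph{Unregularized AMS.}
Let $\beta=0$, as in \citet{Kot14}, with $\ams(0,0)=0$. Fix $\bar u\in[1/2,1)$ and $a_0\in(0,0.09]$. Consider only distributions with $\eta\le\bar u$ and $\sup_{h\in H}\ams^2(h)\ge a_0$. Then \eqref{eq:ubar} holds, so Section~\ref{sec:vote} proves \eqref{eq:vote} for AMS, and hence for $\Psi=\ams^2$. This $\Psi$ has bounded gradient on the cone $s\le\bar u(s+b)$, and we extend it outside the cone as a nonnegative Lipschitz function. The upper bounds follow.

The examples of Section~\ref{sec:lower} work unchanged. They have $c=1-\log2$, so $\eta\le1/2$, and their best value is at least $A_0>0.09$. Thus Theorem~\ref{thm:main} holds for these distributions, with constants depending on $\bar u$ and $a_0$.

\paragraph{Matthews correlation coefficient.}
Let $\mathrm{MCC}=(s-\pi p)/\sqrt{\pi(1-\pi)p(1-p)}$ and
\[
\Psi=\pi(1-\pi)\max\{\mathrm{MCC},0\}^2=\frac{\max\{s-\pi p,0\}^2}{p(1-p)},
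\]
both taken to be $0$ when $p\in\{0,1\}$. The function $\Psi$ is Lipschitz, because $|s-\pi p|\le p(1-p)$. Its level curve at height $z>0$ is $s=\pi p+\sqrt{zp(1-p)}$, whose second derivative is at most $-2\sqrt z$. Suppose that all voters have $\Psi\ge z$ and that $D>0$. The majorization argument of Section~\ref{sec:vote} then gives a cut with
\[
s-\pi p\ge\sqrt z\,\big(\sqrt{p(1-p)}+D\big).
\]
Since $\sqrt{p(1-p)}\le1/2$, this cut has $\Psi\ge(1+2D)^2z$, so \eqref{eq:vote} holds with $\kappa=1$. Consequently, whenever $\sup_{h\in H}\Psi(h)$ is bounded away from zero, voting matches the best MCC in a class of VC dimension $d$ up to $O(n^{-1/2}+(d/n)^{2/3})$.

Some curvature is needed for results of this kind. Accuracy has straight level curves, and its minimax regret is of order $\sqrt{d/n}$ even for unrestricted learners \citep{DGL96}.

\end{document}
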